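\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{enumerate}

\def\indep{\perp \!\!\! \perp}
\newcommand{\E}{\mathbb E}
\newcommand{\by}{\mathbf y}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{On the Identifying Power of Monotonicity for General Parameters \\ and under Restrictions on Potential Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
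\maketitle

\begin{abstract}
When potential outcomes are unrestricted, \cite{bai2024} prove that neither generalized monotonicity nor any stronger restriction on potential treatments narrows the identified set for average potential outcomes implied by instrument exogeneity. This paper determines the parameters and the restrictions on potential outcomes for which that conclusion is true. For the expectation of any function of the potential outcomes, and under any restriction on their joint support, we give a separability condition that is always sufficient, and that is necessary once the instrument has twice as many values as the treatment. We derive the sharp bounds when it holds and the largest possible gain from monotonicity when it fails. For average potential outcomes, the answer turns on the number of treatments. With two, no support restriction makes monotonicity informative. With three or more, every support restriction that extrapolates from one treatment to another makes some monotone model informative. With two treatments or unrestricted support, we further show that an arbitrary parameter is unaffected by monotonicity in all designs if and only if it depends only on the marginal distributions of the potential outcomes, and we prove a parallel result for restrictions on their joint distribution. Finally, for unrestricted outcomes, we characterize when generalized monotonicity itself is informative about an expectation, for every number of treatments and instrument values.
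\end{abstract}

\section{Introduction}

With a binary outcome, treatment and instrument, the monotonicity condition of \cite{imbens1994} can be refuted by the data, but when it is not refuted it leaves the bounds on the average treatment effect (ATE) exactly where instrument exogeneity puts them \citep{balke1997}. \cite{heckman2001} and \cite{kitagawa2021} extend this finding to richer instruments and outcomes. \cite{bai2024} extend it to multi-valued treatments and to every restriction on potential treatments that implies a condition they call generalized monotonicity. We refer to such restrictions as monotone. Their theorem concerns average potential outcomes and leaves potential outcomes unrestricted, and they point out that both qualifications matter. Monotonicity can be informative about the joint distribution of potential outcomes \citep{kamat2019}, and it can be informative about the ATE when combined with a restriction on outcomes \citep{machado2019}. Empirical work often takes one of these two steps, because worst-case bounds on the ATE are wide and the ATE is not the only parameter of interest. This paper asks exactly when taking them makes a monotone selection model worth imposing.

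Our main result treats the two questions together. Consider the expectation of any function of the potential outcomes, under any restriction on their joint support. Varying the instrument reveals some of an individual's potential outcomes, and to these we attach the smallest value of the function that is compatible with them. Suppose this worst-case value is a sum of terms, one for each treatment, each depending only on what is observed when that treatment is maximally encouraged. Then no monotone restriction improves the lower bound, and the bound has a closed form. We show that this condition is also necessary whenever the instrument has at least twice as many values as the treatment. When it fails, the largest gain over all designs, monotone restrictions and data equals the value of a single linear program. For a binary treatment, the largest gain equals the most that can be gained by learning the joint distribution of the potential outcomes when only their marginals are known.

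For average potential outcomes, the condition separates two treatments from three. With two, the conclusion of \cite{bai2024} survives \emph{every} support restriction. The gain in \cite{machado2019} therefore comes entirely from refuting one of the two directions of effect that their model allows. With three or more, the conclusion survives only those support restrictions that do not extrapolate across treatments. For instance, generalized monotonicity and monotone treatment response can each be uninformative about an ATE and yet point identify it together.

We then go beyond expectations and support restrictions. With two treatments or unrestricted support, the parameters that monotonicity never affects are exactly the functions of the marginal distributions, which provides a converse to \cite{kitagawa2021}. Among full-dimensional restrictions on the joint distribution, those that keep monotonicity uninformative about the marginals are exactly those that restrict only the marginals. Lastly, for unrestricted outcomes we settle the case of generalized monotonicity itself in every finite design. The criterion is a triangle inequality when the instrument is binary and a form of additivity otherwise.

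The closest earlier results fix a parameter or a model. \cite{kamat2019} characterizes the data for which monotonicity narrows the identified set for the joint distribution when all variables are binary. \cite{bai2026} show how to compute, by a collection of linear programs, the largest and smallest gain for a given pair of finite polyhedral models. They also show that monotonicity is informative about the relative treatment effect when the outcome has at least three values. We share their device of optimizing over pairs of observationally equivalent distributions, but our results classify all parameters and support restrictions at once. \cite{kolesar2026} give sufficient conditions for monotonicity to be uninformative about counterfactual policies. Their parameters involve counterfactual treatments and are outside our scope. Our proofs use linear programming duality as in \cite{balke1997}, and they recover the outcomes of compliers by differencing as in \cite{imbens1997}. The argument for a binary instrument adapts the classical fact that optimal transport with a metric cost can leave common mass in place \citep[Chapter 1]{villani2003}.

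Section \ref{sec:setup} describes the framework and Section \ref{sec:main} states the results. Section \ref{sec:no} gives examples in which monotonicity is uninformative, and Section \ref{sec:yes} gives examples in which it is informative. The Appendix contains the proofs.

\section{Setup and Notation}\label{sec:setup}

The outcome $Y$, treatment $D$ and instrument $Z$ take values in finite sets $\cY\subset\mathbb R$, $\cD$ and $\cZ$, each with at least two elements. Let $y^L=\min\cY$ and $y^U=\max\cY$. The potential outcomes are $\bY=(Y_d:d\in\cD)$, the potential treatments are $(D_z:z\in\cZ)$, and $D=D_Z$, $Y=Y_D$. We call a value of $(D_z:z\in\cZ)$ a response type. We write $P$ for the distribution of $(Y,D,Z)$, with $P\{Z=z\}>0$ for all $z$, and $Q$ for that of $(\bY,(D_z:z\in\cZ),Z)$. The first assumption below is maintained throughout. The second is due to \cite{bai2024}.

\begin{assumption}[Instrument Exogeneity]\label{as:exog}
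Under $Q$, $Z\indep(\bY,(D_z:z\in\cZ))$.
\end{assumption}

\begin{assumption}[Generalized Monotonicity]\label{as:gm}
Every $d\in\cD$ has an instrument value $z^*(d)$ such that $Q\{D_z=d,\ D_{z^*(d)}\ne d\}=0$ for all $z\in\cZ$.
\end{assumption}

Under the two assumptions, $z^*(d)$ may be taken to be any maximizer of $P\{D=d\mid Z=z\}$ \citep[Lemma 2.1]{bai2024}. For $\cD=\{0,1\}$, \emph{Imbens--Angrist (IA) monotonicity} requires that, for each $z$ and $z'$, either $D_z\ge D_{z'}$ a.s.\ or $D_z\le D_{z'}$ a.s. It implies Assumption \ref{as:gm}, and it orders the $D_z$ in the same way as $P\{D=1\mid Z=z\}$.

A \emph{selection restriction} $\Pi$ is a set of distributions of the response type. It is \emph{monotone} if all its members satisfy Assumption \ref{as:gm}. The set of all distributions of the response type is $\Pi_E$. An \emph{outcome restriction} $\cM$ is a set of distributions of $\bY$, and a \emph{parameter} $\theta$ is a function of the distribution of $\bY$. The identified set $\Theta_0(P,\Pi,\cM)$ collects the values of $\theta$ over all $Q$ that generate $P$ and satisfy Assumption \ref{as:exog}, $\Pi$ and $\cM$. We say that $\Pi$ \emph{has identifying power} for $\theta$ under $\cM$ if
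\[
\emptyset\ne\Theta_0(P,\Pi,\cM)\subsetneq\Theta_0(P,\Pi_E,\cM)\quad\text{for some }P.
\]
Except in Theorem \ref{thm:general}(b) and Example \ref{ex:harm}, $\cM$ is a \emph{support restriction}. That is, $\cM=\cP(R)$, the set of all distributions on a nonempty set $R\subseteq\cY^{\cD}$. For $f:R\to\mathbb R$, let $L(P,\Pi)$ be the infimum of the identified set for $\E[f(\bY)]$. Upper bounds are obtained by replacing $f$ with $-f$. In these terms, Theorem 3.1 of \cite{bai2024} says that no monotone restriction has identifying power for $(\E[Y_d]:d\in\cD)$ when $R=\cY^{\cD}$.

It is convenient to work with what the instrument can reveal about an individual. A \emph{cell} of treatment $d$ is a pair $(d,y)$ such that $y_d=y$ for some $\by\in R$. We identify $\by\in R$ with its set of cells $\{(d,y_d):d\in\cD\}$, and call a nonempty subset $v$ of some $\by\in R$ a \emph{record}. Define
\begin{equation}\label{eq:c}
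R(v)=\{\by\in R:\by\supseteq v\},\qquad c(v)=\min_{\by\in R(v)}f(\by).
\end{equation}
Note that $c(v)\le c(v')$ when $v\subseteq v'$. We abbreviate $c(\{\ell\})$ and $c(\{\ell,\ell'\})$ to $c(\ell)$ and $c(\ell,\ell')$.

A \emph{history} is a map $h$ from $\cZ$ to cells whose range $V(h)$ is a record. An individual's history is $h(z)=(D_z,Y_{D_z})$, and we say that the individual \emph{shows} $h(z)$ at $z$. A \emph{population} is a distribution $\mu$ of histories. It generates $P$ if $h(z)$ is distributed as $(D,Y)$ given $Z=z$ for every $z$. Specifying $Q$ amounts to specifying a population and then \emph{completing} it, which means assigning to each individual, possibly at random, a vector in $R(V(h))$. Writing $\mu(c)$ for the mean of $c(V(h))$, we therefore have
\begin{equation}\label{eq:L}
L(P,\Pi)=\inf\{\mu(c):\mu\text{ generates }P\text{ and its distribution of response types is in }\Pi\}.
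\end{equation}

Finally, the \emph{reference design} has $\cZ=\cD$. Let $\cH$ be its set of histories. Let $\cH_M$ consist of those $h\in\cH$ such that, whenever $V(h)$ contains a cell of treatment $d$, that cell is $h(d)$. In any design satisfying Assumption \ref{as:gm}, the cells an individual shows at $(z^*(d):d\in\cD)$ form an element of $\cH_M$ and make up that individual's entire record.

\section{Main Result}\label{sec:main}

The following condition depends only on $f$ and $R$. It can be checked by solving a finite system of linear equations.

\begin{definition}[Separability]\label{def:sep}
The function $f$ is \emph{separable} on $R$ if there are real functions $u_d$, $d\in\cD$, on cells such that
\begin{equation}\label{eq:sep}
c(V(h))=\sum_{d\in\cD}u_d(h(d))\quad\text{for all }h\in\cH_M.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Fix $R$ and $f:R\to\mathbb R$.
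\begin{enumerate}[\rm (a)]
\item If $f$ is separable, then for every $\cZ$, every monotone $\Pi$, and every $P$ consistent with $\Pi$ and $R$,
\begin{equation}\label{eq:bound}
L(P,\Pi)=L(P,\Pi_E)=\sum_{d\in\cD}\E_P[u_d(D,Y)\mid Z=z^*(d)].
\end{equation}
\item If $f$ is not separable and $|\cZ|\ge2|\cD|$, then there are a monotone $\Pi$ and a $P$ consistent with $\Pi$ and $R$ such that $L(P,\Pi)>L(P,\Pi_E)$. When $|\cD|=2$, $\Pi$ can be taken to be IA monotonicity.
\end{enumerate}
In particular, if $|\cZ|\ge2|\cD|$, no monotone restriction has identifying power for $\E[f(\bY)]$ if and only if both $f$ and $-f$ are separable on $R$.
\end{theorem}

To see the idea, note that a monotone restriction can help only by determining which cells belong to the same individual. Under \eqref{eq:sep}, the mean of $c$ does not depend on how cells are matched across the values $z^*(d)$, so that information is of no use. When \eqref{eq:sep} fails, we construct a design in which a monotone restriction pins down the record of a small group. Exogeneity alone allows the cells of that group to be dispersed over the rest of the population at a lower value of $c$. Separability is stronger than additivity of $f$, that is, than $f(\by)=\sum_df_d(y_d)$ on $R$, because it also constrains the worst cases attached to incomplete records.

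The next result says how large the gain can be. Let
\[
G(f)=\max\{\mu(c)-\nu(c):\mu\in\cP(\cH_M),\ \nu\in\cP(\cH),\ \text{$h(d)$ has the same law under $\mu$ and $\nu$ for all $d$}\}.
\]

\begin{theorem}\label{thm:gain}
The supremum of $L(P,\Pi)-L(P,\Pi_E)$ over all finite $\cZ$, all monotone $\Pi$, and all $P$ consistent with $\Pi$ and $R$ equals $G(f)$. If $|\cD|=2$, the supremum is the same when $\Pi$ is required to be IA monotonicity, and
\begin{equation}\label{eq:frechet}
G(f)=\max\{\E_m[f]-\E_{m'}[f]:m,m'\in\cP(R)\text{ have the same marginals}\}.
\end{equation}
\end{theorem}

The right-hand side of \eqref{eq:frechet} is the greatest width of the bounds on $\E[f(\bY)]$ from a randomized experiment with perfect compliance. Thus IA monotonicity can be worth as much as knowing the entire dependence between $Y_0$ and $Y_1$.

\subsection{Restrictions on Potential Outcomes}

We now specialize to average potential outcomes. Say that two vectors in $R$ are linked if they agree in some coordinate, and call the connected components of this relation \emph{blocks}. Each cell occurs in exactly one block, so an individual's block is observed.

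\begin{definition}\label{def:extra}
The set $R$ is \emph{non-extrapolating} if, for every block $B$, every $\by\in B$ and every $d\in\cD$, the vector $\by$ remains in $R$ when $y_d$ is replaced by the smallest, or by the largest, value of that coordinate on $B$.
\end{definition}

In words, once the block is known, no information on the outcomes under other treatments moves the worst-case limits on $Y_d$.

\begin{theorem}\label{thm:ate}
Let $\theta=(\E[Y_d]:d\in\cD)$.
\begin{enumerate}[\rm (a)]
\item If $|\cD|=2$, then for every $R$ and every $\cZ$, no monotone restriction has identifying power for $\theta$.
\item If $|\cD|\ge3$ and $|\cZ|\ge2|\cD|$, no monotone restriction has identifying power for $\theta$ if and only if $R$ is non-extrapolating.
\item If $|\cZ|\ge2|\cD|$, no monotone restriction has identifying power for the single mean $\E[Y_e]$ if and only if the following holds. For every record $v$ without a cell of treatment $e$ and every $\ell\in v$, the minimum and maximum of $y_e$ are the same on $R(v)$ as on $R(\{\ell\})$.
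\end{enumerate}
\end{theorem}

Part (c) explains the break between two and three treatments. Monotone restrictions are uninformative when it does not matter which other outcomes are seen for someone who never takes $e$. With two treatments there is only one other outcome to see.

\begin{remark}\label{rem:trivial}
Suppose $|\cD|\ge3$, $|\cZ|\ge2|\cD|$, and $R$ is a single block on which every coordinate attains $y^L$ and $y^U$. If $R$ is non-extrapolating, \eqref{eq:bound} gives the same bounds as no outcome restriction at all. Otherwise, some monotone restriction has identifying power. The latter is the case whenever $R$ omits a point of $\{y^L,y^U\}^{\cD}$. Examples are monotone treatment response \citep{manski1997} and the restriction that two given treatments have the same outcome.
\end{remark}

\subsection{Nonlinear Parameters and Distributional Restrictions}

Call a parameter \emph{marginal} if it takes the same value at any two distributions in $\cP(R)$ with the same marginals. Call $\cM\subseteq\cP(R)$ marginal if its indicator is a marginal parameter. Call $\cM$ \emph{regular} if it is the closure of its interior, relative to the affine hull of $\cP(R)$. Every closed convex set with nonempty interior is regular, but convexity is not required.

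\begin{theorem}\label{thm:general}
Suppose $|\cD|=2$ or $R=\cY^{\cD}$.
\begin{enumerate}[\rm (a)]
\item Let $\theta$ be any function on $\cP(R)$. No monotone restriction, for any finite $\cZ$, has identifying power for $\theta$ under $\cP(R)$ if and only if $\theta$ is marginal.
\item Let $\cM\subseteq\cP(R)$ be regular. No monotone restriction, for any finite $\cZ$, has identifying power under $\cM$ for the vector of marginal distributions of $\bY$ if and only if $\cM$ is marginal.
\end{enumerate}
When $|\cD|=2$, both statements remain true with IA monotonicity as the only monotone restriction considered.
\end{theorem}

Part (a) requires no continuity, so it covers quantiles of $Y_1-Y_0$ and the correlation between $Y_0$ and $Y_1$. Part (b) shows that Theorem \ref{thm:ate}(a) is special to support restrictions. Ruling out harm leaves monotonicity uninformative, whereas capping the share who are harmed need not; see Example \ref{ex:harm}.

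\subsection{Identifying Power of Generalized Monotonicity Itself}

Theorem \ref{thm:main}(b) needs $2|\cD|$ instrument values, and with three or more treatments the informative restriction it provides may be stronger than Assumption \ref{as:gm}. Both qualifications can be removed when potential outcomes are unrestricted. Let $\Pi_M$ be the set of all distributions of the response type that satisfy Assumption \ref{as:gm}. For cells $\ell,\ell'$ of different treatments, let
\[
\rho(\ell,\ell')=c(\ell,\ell')-\tfrac12c(\ell)-\tfrac12c(\ell')\ge0.
\]

\begin{theorem}\label{thm:itself}
Let $R=\cY^{\cD}$ and normalize $\min f=0$. Then $L(P,\Pi_M)=L(P,\Pi_E)$ for all $P$ consistent with $\Pi_M$ if and only if the following holds.
\begin{enumerate}[\rm (a)]
\item When $|\cZ|=2$: for all cells $\ell_0,\dots,\ell_k$ such that consecutive cells, and also $\ell_0$ and $\ell_k$, belong to different treatments,
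\begin{equation}\label{eq:triangle}
\rho(\ell_0,\ell_k)\le\sum_{i=1}^k\rho(\ell_{i-1},\ell_i).
\end{equation}
\item When $|\cZ|\ge3$: for all records $v$ with $|v|\le|\cZ|$,
\begin{equation}\label{eq:order}
c(v)=\sum_{\ell\in v}c(\ell).
\end{equation}
In this case $L(P,\Pi)=L(P,\Pi_E)$ for every monotone $\Pi$ consistent with $P$.
\end{enumerate}
\end{theorem}

If $|\cZ|\ge\max\{3,|\cD|\}$, condition \eqref{eq:order} says that $f$ is additive. In such designs, generalized monotonicity raises the lower bound on every other expectation for some $P$.

\section{Examples in Which Monotonicity Has No Identifying Power}\label{sec:no}

\begin{example}
Let $R=\cY^{\cD}$ and $f(\by)=\sum_df_d(y_d)$. Then \eqref{eq:sep} holds with $u_d(d,y)=f_d(y)$ and with $u_d=\min f_d$ on cells of other treatments. For linear $f$, \eqref{eq:bound} reproduces the bounds in Theorem 3.2 of \cite{bai2024}.
\label{ex:unrestricted}
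\end{example}

\begin{example}\label{ex:binary}
Let $\cD=\{0,1\}$, let $R$ be arbitrary, and let $f(\by)=f_0(y_0)+f_1(y_1)$. Then \eqref{eq:sep} holds with
\[
u_d(d,y)=f_d(y),\qquad u_{1-d}(d,y)=c((d,y))-f_d(y).
\]
Write $\underline y_1(a)=\min\{b:(a,b)\in R\}$ and $\overline y_0(b)=\max\{a:(a,b)\in R\}$. Whenever $P$ is consistent with $R$ and a monotone restriction, the sharp lower bound on the ATE, with or without that restriction, is
\[
\E_P[DY+(1-D)\underline y_1(Y)\mid Z=z^*(1)]-\E_P[(1-D)Y+D\,\overline y_0(Y)\mid Z=z^*(0)].
\]
This covers monotone treatment response in a known direction and bounds on the size of individual effects.
\end{example}

\begin{remark}
\cite{machado2019} assume that either $Y_1\ge Y_0$ a.s.\ or $Y_1\le Y_0$ a.s., which is a union of two support restrictions. By Theorem \ref{thm:ate}(a), adding monotonicity to any member of such a union either refutes that member or leaves its identified set for the ATE unchanged. With a binary treatment, refutation is thus the only channel through which monotonicity can help under a union of support restrictions.
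\end{remark}

\begin{example}
Let $R=\cY^{\cD}$ and $|\cZ|=2$. For $f(\by)=\max_dy_d$, the value of assigning everyone their best treatment, we have $\rho((d,y),(d',y'))=|y-y'|/2$, so \eqref{eq:triangle} holds. It also holds when $|\cD|=2$ and $f$ is a metric, such as $|y_1-y_0|$ or $\mathbf 1\{y_1\ne y_0\}$, since then $\rho=f$. Generalized monotonicity never raises the lower bounds on these parameters. All of them violate \eqref{eq:order}, so a third instrument value overturns this conclusion.
\end{example}

\section{Examples in Which Monotonicity Has Identifying Power}\label{sec:yes}

\begin{example}\label{ex:mtr}
Let $\cY=\{0,1\}$, $\cD=\cZ=\{0,1,2\}$ and $R=\{y_0\le y_1\le y_2\}$. Generate $P$ from two groups of equal size, with $\bY=(1,1,1)$ and $\bY=(0,1,1)$, whose cells $(D,Y)$ at $z=0,1,2$ are
\[
\big((0,1),(2,1),(2,1)\big)\qquad\text{and}\qquad\big((0,0),(1,1),(0,0)\big).
\]
Assumption \ref{as:gm} holds with $z^*(d)=d$, and $\E[Y_0]=1/2$ is identified from $z=0$. Treatment 2 is equally likely at $z=1$ and $z=2$, so under Assumption \ref{as:gm} the same half of the population takes it at both. The other half then shows $(1,1)$ at $z=1$ and $(0,0)$ at $z=2$, and hence $(0,0)$ at $z=0$. The first half therefore has $Y_0=1$, which implies $Y_1=1$. Thus $\E[Y_1-Y_0]=1/2$ is point identified, although $P\{D=1\mid Z=z\}\le1/2$ for all $z$.

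Without Assumption \ref{as:gm}, the same $P$ is generated by
\[
\big((0,1),(1,1),(2,1)\big)\qquad\text{and}\qquad\big((0,0),(2,1),(0,0)\big),
\]
completed by $\bY=(1,1,1)$ and $\bY=(0,0,1)$, for which the ATE is zero. The identified set is $[0,1/2]$ under exogeneity alone, under exogeneity and $R$, and under exogeneity and Assumption \ref{as:gm}.
\end{example}

\begin{example}\label{ex:harm}
Let $\cY=\cD=\{0,1\}$ and $\cZ=\{0,1,2,3\}$, and let $\cM$ require $Q\{Y_1<Y_0\}\le1/4$. Generate $P$ from four groups of equal size. Groups $k=1,2,3$ are treated when $z\ge k$ and have $(Y_0,Y_1)$ equal to $(0,1)$, $(1,0)$ and $(0,1)$. Group 4 is always treated and has $(Y_0,Y_1)=(0,0)$. Under IA monotonicity, differences between consecutive instrument values identify both outcomes of the first three groups. Group 2 uses up the allowance for harm, so group 4 must have $Y_0=0$, and the ATE equals $1/4$.

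Under exogeneity alone, the first three groups may instead have outcomes $(0,1)$, $(1,1)$ and $(0,0)$, with none of them treated at $z=0$, the first at $z=1$, the other two at $z=2$, and all at $z=3$. None of them is harmed, so group 4 may have $Y_0=1$, and the ATE may be zero.
\end{example}

\begin{example}
Let $\cD=\{0,1\}$, $R=\cY^2$ and $f=\mathbf 1\{y_1>y_0\}$. Here $\rho=f$, and the cells $(0,y^L),(1,y^L),(0,y^U),(1,y^U)$ violate \eqref{eq:triangle}. Monotonicity is therefore informative about the probability of benefit even with a binary instrument, as \cite{kamat2019} found for binary outcomes. Theorem \ref{thm:gain} gives the size of the effect in richer designs. Let $k=|\cY|$ and label the outcomes $1,\dots,k$. With uniform marginals, the cyclic shift and the identity coupling give $\E[f]=1-1/k$ and $\E[f]=0$. Since $f-(y_1-y_0)/k$ takes values in $[0,1-1/k]$, no two couplings of the same marginals differ by more. Hence $G(f)=1-1/|\cY|$.
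\end{example}

\appendix
\section{Proofs of Main Results}

We allow populations to have any positive total mass, to be normalized at the end, and call a group of mass one a \emph{unit}. We refer to $\mu(c)$ as the \emph{cost} of $\mu$, and write $\delta_\ell$ for a point mass at $\ell$.

If $\cZ$ has more values than a construction uses, we let every individual show at each surplus value the cell shown at one fixed value in use. Each treatment probability is then maximized at a value in use, and in any other population that generates the same data the surplus values can only enlarge records. The lower bounds on cost derived below are therefore unaffected.

\subsection{Auxiliary Results}

\begin{lemma}\label{lem:inc}
Suppose \eqref{eq:sep} holds. Let $v$ be a record without a cell of treatment $d$, let $\ell\in v$, and let $\ell'$ be a cell of treatment $d$ such that $v\cup\{\ell'\}$ is a record. Then
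\[
u_d(\ell')-u_d(\ell)=c(v\cup\{\ell'\})-c(v)\ge0.
\]
\end{lemma}

\begin{proof}
Choose $h\in\cH_M$ with $V(h)=v$ and $h(d)=\ell$. Changing $h(d)$ to $\ell'$ gives an element of $\cH_M$ with record $v\cup\{\ell'\}$. Subtract the two instances of \eqref{eq:sep}.
\end{proof}

The next lemma turns a pair of observationally equivalent populations in the reference design into a design in which monotonicity identifies the records of the first.

\begin{lemma}\label{lem:graded}
Let $\mu\in\cP(\cH_M)$ and $\nu\in\cP(\cH)$ give the same law to $h(d)$ for each $d$, and let $N\ge2$ be an integer. There are a finite $\cZ$, a monotone $\Pi$, and a $P$ consistent with $\Pi$ and $R$ such that:
\begin{enumerate}[\rm (i)]
\item every population that satisfies $\Pi$ and generates $P$ has the same distribution of records as $\mu$;
\item some population that generates $P$ has the same distribution of records as $(1-1/N)\nu+\mu/N$.
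\end{enumerate}
If $|\cD|=2$, $\Pi$ can be taken to be IA monotonicity.
\end{lemma}

\begin{proof}
Fix $d_0\in\cD$ and list the support of $\mu$ as $h_1,\dots,h_K$. For $1\le n\le N$ and $1\le k\le K$, let group $(n-1)K+k$ have mass $\mu(h_k)/N$ and reference history $h_k$; we say that it belongs to round $n$. Let $\cZ=\{0,\dots,NK\}\times\cD$. At $(j,d)$, group $i$ with reference history $h$ shows $h(d)$ if $i\le j$ and $h(d_0)$ otherwise. This defines $P$. Let $\Pi$ consist of all distributions on the response types of these groups. It is monotone with $z^*(d)=(NK,d)$.

For (i), let group $j$ have a nonconstant reference history $h$, and take $d$ with $h(d)\ne h(d_0)$. These two cells belong to different treatments. The response type of group $j$ is the only one allowed by $\Pi$ that changes treatment between $(j-1,d)$ and $(j,d)$. Individuals who do not change treatment show the same cell at both values. The data change by $\mu(h)(\delta_{h(d)}-\delta_{h(d_0)})/N$. Hence this response type has mass $\mu(h)/N$, and all its members have the cells $h(d)$ and $h(d_0)$. Varying $d$ determines their record. All remaining individuals have constant response types, so their cells are determined by subtraction from the data at any instrument value.

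If $\cD=\{0,1\}$, take $d_0=0$. IA monotonicity and $P$ imply that $D_{(j,0)}=D_{(0,1)}$ for all $j$, that $D_{(j,1)}$ is nondecreasing in $j$, and that it increases at $j$ only if group $j$ does. The same argument therefore applies.

For (ii), let $x_d$ be the common law of $h(d)$ under $\mu$ and $\nu$. Consider $(j,d)$ with group $j$ in round $n$, taking $n=1$ if $j=0$. The rounds other than $n$ contribute $\frac{n-1}Nx_d+\frac{N-n}Nx_{d_0}$ to the data. In the population $(1-1/N)\nu+\mu/N$, let the component $\mu/N$ behave at $(j,d)$ as round $n$ does. In the other component, let a random fraction $(n-1)/(N-1)$ show $h(d)$ and the rest show $h(d_0)$. This generates $P$. Everyone shows $h(d)$ at $(NK,d)$ and only cells of $V(h)$ elsewhere, so records are unchanged.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $h\in\cH$, let $x(h)$ be the vector with entries $\mathbf 1\{h(d)=\ell\}$, indexed by treatments $d$ and cells $\ell$. Then $u\cdot x(h)=\sum_du_d(h(d))$.

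\medskip\noindent\underline{Part (a).}
Take any $h\in\cH$. Suppose $V(h)$ contains a cell $\ell'$ of treatment $d$ and $h(d)\ne\ell'$. Lemma \ref{lem:inc}, applied to $V(h)\setminus\{\ell'\}$, gives $u_d(h(d))\le u_d(\ell')$. Replacing $h(d)$ by $\ell'$ for all such $d$ gives an element of $\cH_M$ with the same record. Hence $u\cdot x(h)\le c(V(h))$ on all of $\cH$.

Now take any population that generates $P$, and apply this inequality to the cells shown at $(z^*(d):d\in\cD)$. Since $c$ is increasing, the cost is at least the right-hand side of \eqref{eq:bound}. For a population that satisfies $\Pi$, these cells form an element of $\cH_M$ and make up the whole record, so equality holds. The claim follows from \eqref{eq:L}.

\medskip\noindent\underline{Part (b), Step 1: a dual solution.}
Let $U$ be the set of $u$ such that $u\cdot x(h)\le c(V(h))$ for all $h\in\cH_M$, with equality for constant $h$. It is nonempty: set $u_{d_0}(\ell)=c(\ell)$ for one $d_0$ and $u_d=0$ otherwise. Choose $u\in U$ for which the set $T\subseteq\cH_M$ of binding constraints is largest.

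The vectors $x(h)$, $h\in T$, span every $x(h')$ with $h'\in\cH_M$. Otherwise some direction is orthogonal to them and has positive inner product with some $x(h')$, and moving $u$ in that direction until another constraint binds enlarges $T$. Because $f$ is not separable, some $h^*\in\cH_M$ has slack
\[
\sigma=c(V(h^*))-u\cdot x(h^*)>0.
\]
This $h^*$ is not constant, so $v^*=V(h^*)$ has at least two cells. Write $x(h^*)=\sum_{h\in T}a_hx(h)$ and fix $M\ge\max_h|a_h|$.

\medskip\noindent\underline{Step 2: the design and the data.}
Use the $|\cD|$ reference values and one extra instrument value for each cell $w\in v^*$, also denoted by $w$. This requires at most $2|\cD|$ values. Generate $P$ from the following population.
\begin{itemize}
\item One unit has reference history $h^*$ and shows $w$ at each extra value $w$. Call its response type $s^*$.
\item For each $h\in T$ and $\ell\in V(h)$, mass $M$ has reference history $h$ and shows $\ell$ at every extra value.
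\end{itemize}
Let $\bar x$ be the total of $x(h)$ over this population. Let $\Pi$ consist of the distributions that satisfy Assumption \ref{as:gm} with $z^*(d)=d$ and under which every response type other than $s^*$ is constant across the extra values. The population above satisfies $\Pi$.

If $\cD=\{0,1\}$, order the instrument values as $0,w_0,w_1,1$, where $w_d$ is the cell of treatment $d$ in $v^*$. Every response type in the population is nondecreasing in this order, and $s^*=(0,0,1,1)$. So $P$ is consistent with IA monotonicity, and any population that satisfies IA monotonicity and generates $P$ also satisfies $\Pi$ on these four values.

\medskip\noindent\underline{Step 3: the cost under $\Pi$.}
The data at distinct extra values $w$ and $w'$ differ by $\delta_w-\delta_{w'}$. Under $\Pi$, only type $s^*$ contributes to this difference, and it takes different treatments at $w$ and $w'$. Hence type $s^*$ has mass one, record $v^*$ and reference history $h^*$. Everyone else has a reference history $h\in\cH_M$ and costs at least $u\cdot x(h)$. The total cost is therefore at least $u\cdot\bar x+\sigma$.

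\medskip\noindent\underline{Step 4: a cheaper population under exogeneity.}
Give mass $M|V(h)|+a_h$ to each reference history $h\in T$. This reproduces $\bar x$. At an extra value $w$ that is a cell of treatment $d$, let mass
\[
M+a_h\mathbf 1\{h(d)=\ell\}\ge0
\]
of those with reference history $h$ show $\ell\in V(h)$. These masses add up to $M|V(h)|+a_h$. They reproduce the data at $w$ because $\sum_{h\in T}a_h\delta_{h(d)}=\delta_{h^*(d)}=\delta_w$. Make these assignments independently across extra values given $h$. Records are unchanged, and all reference histories are in $T$, so the cost is $u\cdot\bar x$. This proves (b).

\medskip\noindent\underline{From bounds to identified sets.}
We establish the following fact, which is also used below.
\begin{quote}
$(\ast)$ If $g:R\to\mathbb R^k$ is such that $\lambda'g$ is separable for every $\lambda$, then no monotone restriction has identifying power for $\E[g(\bY)]$.
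\end{quote}
Let $\pi\in\Pi$ be consistent with $P$ and $R$. The identified sets under $\{\pi\}$ and under $\Pi_E$ are polytopes. By (a), they have the same minimum in every direction, so they coincide. The identified set under $\Pi$ lies between them. This proves $(\ast)$, which together with (b) gives the last statement of the theorem. \qed

\subsection{Proof of Theorem \ref{thm:gain}}

Let $\mu$ satisfy a monotone $\Pi$ and generate $P$, and let $\nu$ attain $L(P,\Pi_E)$. Restrict both to the values $(z^*(d):d\in\cD)$. This gives a feasible pair in the definition of $G(f)$. It leaves the cost of $\mu$ unchanged and does not raise the cost of $\nu$. Hence $L(P,\Pi)-L(P,\Pi_E)\le G(f)$. Conversely, Lemma \ref{lem:graded} applied to an optimal pair yields a gain of at least $(1-1/N)G(f)$ for every $N$, with IA monotonicity if $|\cD|=2$.

It remains to prove \eqref{eq:frechet}. Identify $m\in\cP(R)$ with the population in which $\by$ is drawn from $m$ and $h(d)=(d,y_d)$ for all $d$. Two such populations generate the same data when their marginals agree, so $G(f)$ is at least the right-hand side.

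For the reverse inequality, take a feasible pair $(\mu,\nu)$ and complete $\nu$ so that the mean of $f$ is $\nu(c)$. Let $m_a$, $m_n$, $m_c$ and $m_f$ be the resulting measures of $\bY$ among always-takers, never-takers, compliers and defiers. Since $\mu$ has no defiers and generates the same data:
\begin{itemize}
\item its always-takers have the $Y_1$-marginal of $m_a+m_f$;
\item its never-takers have the $Y_0$-marginal of $m_n+m_f$;
\item its compliers have both marginals of $m_c-m_f$.
\end{itemize}
Complete the first two groups by $m_a+m_f$ and $m_n+m_f$. The resulting $m\in\cP(R)$ has the same marginals as $m'=m_a+m_n+m_c+m_f$, and $\mu(c)-\nu(c)\le\E_m[f]-\E_{m'}[f]$. \qed

\subsection{Proof of Theorem \ref{thm:ate}}

Part (a) follows from Example \ref{ex:binary} and $(\ast)$.

\medskip\noindent\underline{Part (c).}
Let $f=y_e$ or $f=-y_e$. By Theorem \ref{thm:main}, it suffices to show that $f$ is separable if and only if
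\begin{equation}\label{eq:single}
c(v)=c(\ell)\quad\text{for every record $v$ without a cell of $e$ and every $\ell\in v$.}
\end{equation}
If \eqref{eq:single} holds, take $u_e(\ell)=c(\ell)$ and $u_d=0$ for $d\ne e$.

Conversely, let $f$ be separable, and fix $d\ne e$ and $\by\in R$. The record obtained from $\by$ by deleting its cell of $d$ still contains its cell of $e$, so restoring the deleted cell does not change $c$. By Lemma \ref{lem:inc}, $u_d$ takes the same value at all cells of $\by$. As $\by$ is arbitrary, Lemma \ref{lem:inc} now shows that adding a cell of $d$ to any record never changes $c$. Building $v$ from $\{\ell\}$ one cell at a time gives \eqref{eq:single}.

\medskip\noindent\underline{Part (b), sufficiency.}
Let $f=\lambda'\by$, and let $b_d(B)$ be the minimum of $\lambda_dy_d$ on block $B$. If $R$ is non-extrapolating, the coordinates missing from a record can be moved to these minima one at a time without leaving the block. Thus \eqref{eq:sep} holds with $u_d(d,y)=\lambda_dy$ and with $u_d(\ell)=b_d(B)$ for cells $\ell$ of other treatments in block $B$. Apply $(\ast)$.

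\medskip\noindent\underline{Part (b), necessity.}
If no monotone restriction has identifying power for $\theta$, the condition in (c) holds for every $e$. Let $I_e(\by)$ be the pair consisting of the minimum and maximum of the $e$th coordinate over the vectors in $R$ that agree with $\by$ in all other coordinates. By (c), $I_e(\by)=I_e(\by')$ whenever $\by$ and $\by'$ agree in some coordinate other than $e$.

Suppose instead that they agree in coordinate $e$. Since $|\cD|\ge3$, we can pick distinct $d,d'\ne e$. We have $I_d(\by)=I_d(\by')$. Replace coordinate $d$ in both vectors by the common minimum, obtaining $\tilde\by,\tilde\by'\in R$. Then
\[
I_e(\by)=I_e(\tilde\by)=I_e(\tilde\by')=I_e(\by'),
\]
because these successive pairs agree in coordinates $d'$, $d$ and $d'$. So $I_e$ is constant on each block. Its entries are attained in the block and bracket $y_e$ for every $\by$ in the block, so they are the extremes of that coordinate on the block. This is Definition \ref{def:extra}. \qed

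\subsection{Proof of Theorem \ref{thm:general}}

By Examples \ref{ex:unrestricted} and \ref{ex:binary}, every additive $f$ is separable. By $(\ast)$, no monotone restriction has identifying power for the vector of marginals under $\cP(R)$. The same then holds for any function of the marginals. It also holds under a marginal $\cM$, which intersects both identified sets with the same set. This proves sufficiency in (a) and (b).

\medskip\noindent\underline{Necessity in (a).}
Let $m,m'\in\cP(R)$ have the same marginals, and view them as populations with complete records, as in the proof of Theorem \ref{thm:gain}. Apply Lemma \ref{lem:graded} with $\mu=m$, $\nu=m'$ and $N=2$. The identified set under $\Pi$ is $\{\theta(m)\}$, while that under $\Pi_E$ contains $\theta((m+m')/2)$. Absence of identifying power gives $\theta(m)=\theta((m+m')/2)$. By symmetry, $\theta(m)=\theta(m')$.

\medskip\noindent\underline{Necessity in (b).}
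Suppose there is no identifying power. First let $m^0$ be in the interior of $\cM$, and let $m^1$ have full support on $R$ and the same marginals as $m^0$. Suppose, for a contradiction, that $m^1\notin\cM$.

In both cases covered by the theorem, any two vectors in a block are joined within $R$ by changes of one coordinate at a time. Also, $m^0$ and $m^1$ give the same mass to each block. Hence
\[
m^1-m^0=\sum_{k=1}^Kt_k(\delta_{\by_k'}-\delta_{\by_k}),
\]
where $t_k>0$ and $\by_k,\by'_k\in R$ differ in one coordinate. Walk from $m^0$ to $m^1$ by running $n$ times through these $K$ moves, with step sizes $t_k/n$. Every point visited has the form $\bar m+r$, with $\bar m$ on the segment from $m^0$ to $m^1$ and $\|r\|=O(1/n)$. For large $n$, all these points are distributions with full support. Some step leads from $m=\bar m+r\in\cM$ to
\[
m^+=m+\epsilon(\delta_{\by'}-\delta_{\by})\notin\cM,
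\]
where $\epsilon=O(1/n)$ and $\by,\by'$ differ only in one coordinate $d$.

Let $h\in\cH_M$ have as its record $\by$ with the cell of $d$ removed. Let $\mu$ and $\nu$ both put mass $\epsilon$ on $h$. Let the rest of $\mu$ and of $\nu$ have complete records with measures $m-\epsilon\delta_{\by}$ and $m^0+r-\epsilon\delta_{\by}$, respectively. For large $n$ these measures are nonnegative, and they have the same marginals. Apply Lemma \ref{lem:graded}.

Under $\Pi$, the distribution of $\bY$ must be a completion of $\mu$. The completion $m$ lies in $\cM$, so the identified set is nonempty. Completions of $\mu$ differ only in coordinate $d$ of the group with history $h$, so the only one with the marginals of $m^+$ is $m^+$ itself. Those marginals are therefore excluded. Under $\Pi_E$, the distribution
\[
m^0+r+\epsilon(\delta_{\by'}-\delta_{\by})+(\bar m-m^0)/N
\]
is attainable as a completion of $(1-1/N)\nu+\mu/N$. It has the marginals of $m^+$, and it lies in $\cM$ for large $n$ and $N$. So $\Pi$ has identifying power, a contradiction. Hence $m^1\in\cM$.

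Now let $m^0\in\cM$ and $m^1\in\cP(R)$ be any two distributions with the same marginals. Take interior points $m^0_k\to m^0$ of $\cM$. We use the error bound of \cite{hoffman1952}: for a fixed matrix $A$, the distance from a point to a nonempty set $\{x:Ax\le b\}$ is at most a constant, depending only on $A$, times the largest violation of the inequalities. It yields $\tilde m_k\in\cP(R)$ with the marginals of $m_k^0$ such that $\tilde m_k\to m^1$. The distribution $(1-1/k)\tilde m_k+m_k^0/k$ has full support and the marginals of $m_k^0$, so it lies in $\cM$ by the preceding argument. Since $\cM$ is closed, $m^1\in\cM$.

When $|\cD|=2$, Lemma \ref{lem:graded} supplies IA monotonicity in both parts. \qed

\subsection{Proof of Theorem \ref{thm:itself}}

We repeatedly use the following consequence of Assumption \ref{as:gm}: anyone who shows a cell of treatment $d$ at some instrument value also shows it at $z^*(d)$.

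\medskip\noindent\underline{Part (a).}
Let $\cZ=\{0,1\}$, and let $p_z$ be the distribution of the cell shown at $z$. A population is a coupling $\gamma$ of $p_0$ and $p_1$, and its cost is
\[
\tfrac12\sum_\ell(p_0(\ell)+p_1(\ell))c(\ell)+\sum_{\ell\ne\ell'}\gamma(\ell,\ell')\rho(\ell,\ell').
\]

Suppose \eqref{eq:triangle} holds and $P$ is consistent with $\Pi_M$. Cells with $p_0>p_1$ belong to treatments with $z^*(d)=0$, and cells with $p_0<p_1$ belong to treatments with $z^*(d)=1$. The off-diagonal part of any $\gamma$ is a flow with net outflow $p_0-p_1$. It decomposes into cycles and into paths from cells of the first kind to cells of the second. Discard the cycles, replace each path by the pair of its endpoints, and put $\min\{p_0,p_1\}$ on the diagonal. The result generates $P$ and satisfies Assumption \ref{as:gm}. By \eqref{eq:triangle} and $\rho\ge0$, it costs no more than $\gamma$.

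Conversely, given $\ell_0,\dots,\ell_k$, generate $P$ from one unit with history $(\ell_0,\ell_k)$ and one unit with constant history $\ell_i$ for each $0<i<k$. Under Assumption \ref{as:gm}, the mass with constant history $\ell$ must be $\min\{p_0(\ell),p_1(\ell)\}$, so this population is the only possibility. Exogeneity also allows the $k$ units $(\ell_{i-1},\ell_i)$. Equality of the two lower bounds thus requires \eqref{eq:triangle}.

\medskip\noindent\underline{Part (b), sufficiency.}
Let $\tilde f(\by)=\sum_dc((d,y_d))$. Each summand has minimum zero, so \eqref{eq:order} says that $f$ and $\tilde f$ have the same worst-case value on all records with at most $|\cZ|$ cells. No other records occur in \eqref{eq:L}. Since $\tilde f$ is separable, Theorem \ref{thm:main}(a) applies.

\medskip\noindent\underline{Part (b), necessity for $|v|=2$.}
Let $a,a'$ be cells of treatment $d$, and let $b,b'$ be cells of another treatment $e$. On three instrument values, generate $P$ from the units
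\[
(a,b,b),\qquad(a,a,a),\qquad(a',a',b').
\]
Then $z^*(d)$ is the first value and $z^*(e)$ is the third. Under Assumption \ref{as:gm}, the only possible response types are $(d,d,d)$, $(d,d,e)$ and $(d,e,e)$, and differences between consecutive instrument values determine the population. Exogeneity also allows
\[
(a,b,a),\qquad(a,a,b'),\qquad(a',a',b).
\]
Equality of the lower bounds therefore requires $c(a)+c(a',b')\le c(a,b')+c(a',b)$. Choosing $b$ with $c(a',b)=c(a')$ gives
\[
c(a',b')-c(a')\le c(a,b')-c(a).
\]
As $a$ and $a'$ are arbitrary, $c(a,b')=c(a)+\psi(b')$ for some function $\psi$. Minimizing over $a$ gives $\psi(b')=c(b')$.

\medskip\noindent\underline{Part (b), induction.}
Let $3\le k\le\min\{|\cZ|,|\cD|\}$, and suppose \eqref{eq:order} holds for records with fewer than $k$ cells. Let $v=\{\ell_1,\dots,\ell_k\}$, where $\ell_i$ is a cell of treatment $i$. Use instrument values $1,\dots,k$.

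We first show that $c(v)\ge\sum_ic(\ell_i)$. If some $c(\ell_i)=0$, this follows from $c(v)\ge c(v\setminus\{\ell_i\})$. Otherwise, let $o_1,\dots,o_k$ be the cells of treatments $1,\dots,k$ in a minimizer of $f$. Then $c(o_i)=0$, so $o_i\ne\ell_i$. Generate $P$ from $k$ units, where unit $i$ shows $\ell_i$ at value $i$ and $o_{i+1}$ at all other values, with indices taken modulo $k$. Assumption \ref{as:gm} holds, and $z^*(i)=i$.

In the data, $o_{i+1}$ has mass one at every value other than $i$, including $z^*(i+1)$. Under Assumption \ref{as:gm}, a single unit therefore shows it at all those values. These $k$ units are disjoint because $k\ge3$, so they exhaust the population, and unit $i$ must show $\ell_i$ at value $i$. The cost is $\sum_ic(\ell_i,o_{i+1})=\sum_ic(\ell_i)$. Under exogeneity, one unit may show $\ell_i$ at each value $i$ while the other $k-1$ units show only the cells $o_j$. This costs $c(v)$. Equality of the lower bounds gives $c(v)\ge\sum_ic(\ell_i)$.

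Now suppose that $c(v)>\sum_ic(\ell_i)$. For $i=1,2$, choose a cell $\ell_i'$ of treatment $i$ such that
\[
c\big((v\setminus\{\ell_i\})\cup\{\ell_i'\}\big)=c(v\setminus\{\ell_i\})=\sum_{j\ne i}c(\ell_j).
\]
Then $\ell_i'\ne\ell_i$, and the inequality just proved, applied to the record on the left, gives $c(\ell_i')=0$. Generate $P$ from one unit with history $(\ell_1,\dots,\ell_k)$ and two units with constant histories $\ell_1'$ and $\ell_2'$. Each $\ell_i'$ has mass one at every instrument value, so under Assumption \ref{as:gm} this population is the only possibility. It costs $c(v)$. Exogeneity also allows the units
\[
(\ell_1,\ell_2',\dots,\ell_2'),\qquad(\ell_1',\ell_2,\dots,\ell_k),\qquad(\ell_2',\ell_1',\dots,\ell_1'),
\]
which cost $c(\ell_1)+\sum_{j\ge2}c(\ell_j)+0<c(v)$. This contradicts equality of the lower bounds, so \eqref{eq:order} holds for $v$. \qed

\end{document}
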